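# The least control bound of ellipsoid-based homogeneous controllers for a chain of integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizing linear gain and an ellipsoid compatible with the dilation define a globally bounded homogeneous controller of degree $-1$, which Wang et al. tune by the invariant ellipsoid method. This paper studies how far that design can be improved for a single-input chain of $n$ integrators. For a matched disturbance of unit amplitude, the matrix inequalities of the method are feasible exactly when the control bound is at least $\sqrt n$. We prove that at most a factor $6$ can be gained while the ellipsoid remains invariant for the undisturbed loop: below $\sqrt n/6$, a constant disturbance produces an unbounded solution. If this invariance is given up, the infimum of the control bounds, over all stabilizing gains and compatible ellipsoids, is asymptotic to $\sqrt{(\ln n)/(2\pi)}$. For a particular unmatched disturbance and a unit control bound, the same invariance forces a steady-state error at least $n^{n/4-o(n)}$ times the ultimate error of a causal controller with memory.

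**Index Terms:** Homogeneity, invariant ellipsoid, bounded control, performance limitations.

## I. Introduction

A feedback design for an uncertain plant usually comes with a certificate, such as a Lyapunov function or an invariant set. When the design asks for a large actuator, the cause may lie in the plant, in the form of the controller, or only in the certificate. Telling these apart requires lower bounds on the actual behavior of the closed loop.

The invariant ellipsoid method [2], [3] certifies a linear feedback against bounded disturbances by linear matrix inequalities (LMIs). Wang, Polyakov, Zheng, Ping and Boutat [1] carried it over to generalized homogeneous controllers; see also [4]. They "upgrade" a linear gain to a homogeneous feedback with the same invariant ellipsoid. For the degree $-1$ and a nilpotent plant the upgraded feedback is globally bounded, and one more LMI prescribes its bound [1, Corollary 5.4].

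Controllers of this form go back to Korobov's controllability function [5], [6] and to the implicit Lyapunov function method [7]. Their robustness is established by making the homogeneous norm decrease along perturbed solutions [7], [8], [9], which gives sufficient conditions. Such conditions can miss stable tunings, as shown recently for other homogeneous algorithms in [10]. The plant itself is no obstacle, since laws with a relay term need only slightly more authority than a matched disturbance [11]. To our knowledge, the authority that the controllers of [1] really need has not been determined.

The contribution of this paper is to determine its growth for a single-input chain of $n$ integrators. For a matched disturbance of unit amplitude, the degree $-1$ and a stabilizing linear gain, the results are as follows.

| Requirement on the ellipsoid | Infimum of the control bound |
|---|---|
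| Satisfies the LMIs of [1] | $\sqrt n$ |
| Defines a homogeneous norm and is invariant without disturbance | between $\sqrt n/6$ and $\sqrt n$ |
| Only defines a homogeneous norm | $\big(\tfrac{\ln n}{2\pi}+O(\ln\ln n)\big)^{1/2}$ |

The first line is a short computation with known ingredients. The other two are the main results. Their lower bounds exhibit an unbounded solution, so no other method of analysis can avoid them. The upper bound in the last line comes from a construction in which the ellipsoid only schedules the gain. We also prove a lower bound on precision for an unmatched disturbance that satisfies the structural assumptions of [1].

Section II states the problem and Section III contains two preliminary lemmas. Sections IV and V treat invariant and general ellipsoids, respectively. Section VI deals with precision, and Section VII gives numerical values for low orders.

*Notation:* $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$; $\langle x,y\rangle_P=x^\top Py$ and $\|x\|_P=\sqrt{x^\top Px}$, with the Hermitian extension to $\mathbb C^n$; $t^-=\max(-t,0)$; a real polynomial is Hurwitz if all its zeros have negative real part.

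## II. Problem statement

Consider the system
$$\dot x=Ax+Bu+D\omega,\qquad \omega^\top(t)\omega(t)\le1, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R$, $\omega$ is measurable, and
$$B=e_1,\qquad Ae_r=e_{r+1}\ \ (r<n),\qquad Ae_n=0 .$$
Every controllable single-input pair with nilpotent $A$ has this form in the basis $B,AB,\dots,A^{n-1}B$.

For the degree $-1$, the dilation of [1, Theorem 3.2] is $\mathbf d(s)=e^{sG}$ with $G=\operatorname{diag}\{1,\dots,n\}$. Let $P$ satisfy
$$P\succ0,\qquad Z:=PG+GP\succ0. \tag{2}$$
For $x\ne0$, the canonical homogeneous norm $\|x\|_{\mathbf d,P}$ is the unique $V>0$ with $\|\mathbf d(-\ln V)x\|_P=1$. The bounded controller of [1] is
$$u(x)=K\hat x,\qquad \hat x=\mathbf d(-\ln\|x\|_{\mathbf d,P})\,x. \tag{3}$$
It is discontinuous only at the origin, and solutions are understood in the sense of Filippov. Its exact bound is
$$\bar u:=\sup_{x\neq0}|u(x)|=\sqrt{KP^{-1}K^\top}.$$
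We write $K=-a^\top$ and $F=A+BK$.

**Definition 2.1.** *The pair $(K,P)$ is an **upgrade** if $F$ is Hurwitz and (2) holds. It is a **Lyapunov upgrade** if, in addition,*
$$PF+F^\top P\preceq0. \tag{4}$$
*An upgrade is **certified** if $X=P^{-1}$ satisfies, for some $\beta>0$,*
$$FX+XF^\top+\beta X+\beta^{-1}DD^\top\preceq0. \tag{5}$$

Inequality (5) is the invariance LMI of [1] in Schur complement form, and it implies (4). Inequality (4) says only that the ellipsoid $\|x\|_P\le1$ is invariant when $\omega=0$. It also holds for the tunings in [1, Theorem 3.2], [7] and [9].

**Definition 2.2.** *An upgrade **rejects** the disturbance if there is $C>0$ such that every solution of (1), (3) satisfies $\|x(t)\|_{\mathbf d,P}\le C\|x(0)\|_{\mathbf d,P}$ for $t\geq0$, and $x(t)=0$ for $t\ge C\|x(0)\|_{\mathbf d,P}$.*

For $D=B$, let $U_n$ be the infimum of $\bar u$ over the upgrades that reject the disturbance. Let $U_n^{L}$ be the same infimum over Lyapunov upgrades. Our objective is to estimate these two numbers.

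At the degree $-1$ a matched disturbance has weight zero, so it is the boundary case of the strict inequality (33) in [1]. The LMI (5) still certifies invariance, because $u=Kx$ on the boundary of the ellipsoid. Section VI treats a disturbance with positive weights.

## III. Preliminaries: self-similar solutions and Hurwitz polynomials

Define
$$\Phi(z)=\det(I-zF)=1+\sum_{r=1}^na_rz^r,\qquad \eta(t)=\Big(\frac{t^r}{r!}\Big)_{r=1}^n,\qquad g(t)=1+a^\top\eta(t).$$
For an upgrade, $\Phi$ is Hurwitz of degree $n$, so all $a_r$ are positive. Put $x_*=e_n/a_n$.

**Lemma 3.1.** *Let $D=B$ and let $(K,P)$ be an upgrade. If no constant $\omega\in[0,1]$ produces an unbounded solution, then*
$$\|\eta(t)\|_P\le g(t)\quad\forall t>0,\qquad\text{and}\qquad \|x_*\|_P\le1. \tag{6}$$

**Proof.** Suppose that $c:=\|\eta(\theta)\|_P>g(\theta)$ for some $\theta>0$. Take any $t_0>0$ and let $x(t)=\eta(t+t_0)/c$. Since $\mathbf d(s)\eta(t)=\eta(e^st)$, we have $\hat x(t)=\eta(\theta)/c$ for all $t\geq0$. Hence $u=(1-g(\theta))/c$. On the other hand, $\dot x=Ax+B/c$. So $x$ is an unbounded solution for $\omega=g(\theta)/c\in(0,1)$, a contradiction. The second inequality follows from the first as $t\to\infty$. ∎

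**Lemma 3.2.** *For an upgrade, let $p$ be either $\Phi$ or $g$, and let $m(\sigma)=\frac{d}{d\sigma}\ln p(e^\sigma)$. Then $m(-\infty)=0$, $m(+\infty)=n$ and*
$$0\le m'(\sigma)\le2m(\sigma),\qquad m(\sigma)\le2\ln p(e^\sigma). \tag{7}$$

**Proof.** Apply Lemma A.1 to $\Phi$ and to the Laguerre polynomial $L_n(-z)=\sum_r\binom nr z^r/r!$, whose zeros are negative. Choose a disc that lies in the open left half-plane and contains the zeros of $\Phi$. The composition is $g$, so $g$ is Hurwitz.

In both cases, therefore, $p$ is a product of factors $1+\alpha z+\gamma z^2$ with $\alpha>0$, $\gamma\ge0$. For one factor, $m$ and $m'$ are the mean and the variance of a variable taking the values $0,1,2$ with probabilities proportional to $1,\alpha e^\sigma,\gamma e^{2\sigma}$. Its second moment is at most twice its mean. Summing over the factors gives $0\le m'\le2m$. Integration over $(-\infty,\sigma]$ gives the last inequality. The limits follow from $p(0)=1$ and $\deg p=n$. ∎

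## IV. Control bound with an invariant ellipsoid

### A. The bound certified by the LMI

The Gramian in the next proof is familiar from the controllability function method and from the parametric Lyapunov equation [12]. The lower bound is a form of the minimum-energy bound of [13].

**Proposition 4.1.** *For $D=B$, the minimum of $\bar u$ over certified upgrades is $\sqrt n$. Moreover, $U_n^L\le\sqrt n$.*

**Proof.** Multiply (5) by $P$ and take the trace. Since $\operatorname{tr}F=KB\ge-\bar u\|B\|_P$, we obtain
$$2\bar u\|B\|_P\ge n\beta+\beta^{-1}\|B\|_P^2\ge2\sqrt n\,\|B\|_P .$$

Conversely, let $v(t)=e^{-At}B$ and $X=\int_0^\infty e^{-t}vv^\top dt\succ0$. Using $Gv=v+t\dot v$ and integrating by parts, we get
$$AX+XA^\top+X=BB^\top,\qquad GX+XG=\int_0^\infty(1+t)e^{-t}vv^\top dt\succ0 .$$
With $P=X^{-1}$ and $K=-B^\top P$, (5) holds with equality for $\beta=1$, so $F$ is Hurwitz. Multiplying the first identity by $P$ and taking the trace gives $\bar u^2=B^\top PB=n$.

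Now keep $K$ and replace $P$ by $P/c$ with $c>1$. This is a Lyapunov upgrade with $\bar u^2=cn$. By [1, formula (8)], its canonical norm $V$ satisfies
$$\dot V=\frac{2\hat x^\top P(F\hat x+B\omega)}{\hat x^\top Z\hat x}\le\frac{1-c}{\hat x^\top Z\hat x},\qquad \hat x^\top P\hat x=c .$$
The right-hand side is at most a negative constant, so the disturbance is rejected. ∎

### B. The actual bound

The order $\sqrt n$ does not depend on the certificate (5). It comes from a conflict between (2) and (4). Condition (2) makes directions of very different weights nearly orthogonal, whereas (4) forces $x_*$ to be correlated with the response to every growing exponential input.

For $\operatorname{Re}z>0$ this response is
$$y(z)=(z^{-1}I-F)^{-1}B=\frac{(z,z^2,\dots,z^n)^\top}{\Phi(z)},\qquad a^\top y(z)=1-\frac1{\Phi(z)}. \tag{8}$$
For $z>0$ put $\rho(z)=z\Phi'(z)/\Phi(z)>0$. Under (4) we have the standard resolvent estimate
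$$\|(\lambda I-F)^{-1}x\|_P\le\|x\|_P/\operatorname{Re}\lambda,\qquad \operatorname{Re}\lambda>0. \tag{9}$$

**Lemma 4.1.** *For every Lyapunov upgrade and every $z>0$,*
$$n\|y(z)\|_P\le\Big(2\sqrt{n(\rho(z)+1)}+1\Big)\|x_*\|_P .$$

**Proof.** Write $\lambda=1/z$, $y=y(z)$, $\rho=\rho(z)$ and $\tilde y=z\,y'(z)$. Differentiating the two expressions for $y$ in (8), and using (9), gives
$$\tilde y=Gy-\rho y=\lambda(\lambda I-F)^{-1}y,\qquad \|\tilde y\|_P\le\|y\|_P. \tag{10}$$
Since $Fx_*=-B$ and $Fy=\lambda y-B$, we have $F(x_*-y)=-\lambda y$. Applying (4) to $x_*-y$ yields $\langle y,x_*\rangle_P\ge\|y\|_P^2$. As $Gx_*=nx_*$, it follows that
$$y^\top Zx_*=(n+\rho)\langle y,x_*\rangle_P+\langle\tilde y,x_*\rangle_P\ge n\|y\|_P^2-\|y\|_P\|x_*\|_P .$$
Moreover,
$$\|x_*\|_Z^2=2n\|x_*\|_P^2,\qquad \|y\|_Z^2=2\langle Gy,y\rangle_P\le2(\rho+1)\|y\|_P^2 .$$
The inequality $y^\top Zx_*\le\|y\|_Z\|x_*\|_Z$ completes the proof. ∎

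**Theorem 4.1.** *Let $D=B$. For every Lyapunov upgrade with $\bar u<\sqrt n/6$, some constant $\omega\in[0,1]$ produces an unbounded solution. Consequently,*
$$\sqrt n/6\le U_n^L\le\sqrt n .$$

**Proof.** By Lemma 3.1 and Proposition 4.1, it suffices to show that $\bar u\|x_*\|_P\ge\sqrt n/6$. We have $\bar u\|x_*\|_P\ge a^\top x_*=1$, which settles $n\le36$.

Since $y(0^+)=0$ and $y(+\infty)=x_*$, there is $z>0$ with $\bar u\|y(z)\|_P=2/3$. At this point (8) gives $\Phi\le3$. Differentiating the last identity in (8) and using (10) gives $\rho/\Phi=a^\top\tilde y\le2/3$. Thus $\rho\le2$, and Lemma 4.1 yields
$$\bar u\|x_*\|_P\ge\frac{2n}{3(2\sqrt{3n}+1)}\ge\frac{\sqrt n}6\qquad(n\ge36).\qquad∎$$

## V. Control bound without an invariant ellipsoid

### A. Lower bound

We now drop (4). The next proof represents the gain by a function whose $L^2$ norm is $\bar u$. It shows that this function must carry energy at every scale between a power of $\bar u+3$ and $n$.

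**Theorem 5.1.** *Let $D=B$ and let $(K,P)$ be any upgrade. If no constant $\omega\in[0,1]$ produces an unbounded solution, then*
$$2\pi\bar u^2\ge\ln n-5\ln(\bar u+3)-8. \tag{11}$$

**Proof.** Put $\rho_0=(\bar u+3)^5$. We may assume $\rho_0<n$, since otherwise (11) is trivial.

*Step 1: representation of the gain.* By (2), $P=\int_0^\infty\mathbf d(-\tau)Z\mathbf d(-\tau)\,d\tau$. Let $f(\tau)=\|\mathbf d(-\tau)P^{-1}a\|_Z$. Then
$$\int_0^\infty f^2d\tau=\bar u^2,\qquad a^\top x\le\int_0^\infty f(\tau)\|\mathbf d(-\tau)x\|_Z\,d\tau\quad\forall x\in\mathbb R^n. \tag{12}$$
Denote $\mathcal L(\rho)=\int_0^\infty f(\tau)e^{-\rho\tau}d\tau$.

*Step 2: choice of a scale.* Fix a number $\rho\in[\rho_0,n)$. Apply Lemma 3.2 to $g$ and choose $\theta$ with $m(\ln\theta)=\rho$. By (7), $\rho-2\rho s\le m(\ln\theta-s)\le\rho$ for $s\ge0$. Integrating this, and using the last inequality in (7), we get
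$$e^{-\rho s}\le\frac{g(\theta e^{-s})}{g(\theta)}\le e^{-\rho s+\rho s^2},\qquad g(\theta)\ge e^{\rho/2}.$$
Let $\psi(s)=\|\eta(\theta e^{-s})\|_Z/g(\theta)$. From (6) we obtain
$$\Psi(s):=\int_s^\infty\psi^2=\frac{\|\eta(\theta e^{-s})\|_P^2}{g(\theta)^2}\le e^{-2\rho s+2\rho s^2}. \tag{13}$$
From (12) with $x=\eta(\theta e^{-s})/g(\theta)$ we obtain
$$e^{-\rho s}-e^{-\rho/2}\le\int_0^\infty f(\tau)\psi(s+\tau)\,d\tau. \tag{14}$$

*Step 3: estimate at this scale.* Put
$$\delta=\rho^{-3/5}<\tfrac12,\qquad \kappa=e^{\rho\delta^2},\qquad R=\sqrt{2\rho\delta}=\sqrt2\,\rho^{1/5}.$$
Let $\tilde\psi(s)=e^{\rho s}\psi(s)$ on $[0,\delta]$ and $\tilde\psi=0$ elsewhere. By (13), the part of the integral in (14) where $s+\tau>\delta$ is at most $\bar u\sqrt{\Psi(\delta)}\le\bar u\kappa e^{-\rho\delta}$. Also $e^{-\rho/2}\le\kappa e^{-\rho\delta}$. Multiplying (14) by $e^{\rho s}$ therefore gives, for $s\in[0,\delta]$,
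$$1\le\int_0^\infty f(\tau)e^{-\rho\tau}\tilde\psi(s+\tau)\,d\tau+(\bar u+1)\kappa e^{-\rho(\delta-s)} .$$
Take norms in $L^2(0,\delta)$. By Minkowski's inequality,
$$\sqrt\delta\le\mathcal L(\rho)\|\tilde\psi\|_{L^2}+(\bar u+1)\kappa/\sqrt{2\rho}.$$
Integration by parts and (13) give
$$\|\tilde\psi\|_{L^2}^2\le\Psi(0)+2\rho\int_0^\delta e^{2\rho s}\Psi(s)\,ds\le\kappa^2(1+R^2)\le\kappa^2(R+\tfrac12)^2 .$$
Since $R/\kappa\ge R(1-\rho^{-1/5})=R-\sqrt2$, we conclude that
$$\sqrt{2\rho}\,\mathcal L(\rho)\ge\frac{R-\sqrt2-\bar u-1}{R+1/2}\ge1-\frac{\bar u+3}{R}>0 .$$
Squaring yields $2\rho\,\mathcal L(\rho)^2\ge1-\sqrt2\,(\rho_0/\rho)^{1/5}$.

*Step 4: integration over the scales.* By Hilbert's inequality (Lemma A.3),
$$2\pi\bar u^2\ge2\int_0^\infty\!\!\int_0^\infty\frac{f(\tau)f(\tau')}{\tau+\tau'}\,d\tau\,d\tau'=2\int_0^\infty\mathcal L(\rho)^2d\rho\ge\ln\frac n{\rho_0}-5\sqrt2 .$$
This implies (11). ∎

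### B. An upgrade with the same leading constant

By Theorem 4.1, the canonical norm cannot serve as a Lyapunov function near the bound (11) when $n$ is large. We use instead the following criterion, which constrains the feedback only on one orthant and its opposite. The idea of choosing gains successively on separated scales comes from nested saturations [14] and high-order sliding modes [15], [16].

**Lemma 5.1.** *Let $\varphi$ be odd and continuous on $\mathbb R^n\setminus\{0\}$, with $\varphi(\mathbf d(s)\xi)=\varphi(\xi)$. Suppose that $\varphi(\xi)>1$ for every $\xi\ne0$ with nonnegative coordinates. Let $\varepsilon_1=1$ and let all ratios $\varepsilon_{k+1}/\varepsilon_k>0$ be sufficiently small. Put $N_k(\xi)=\max_{r\ge k}|\xi_r|^{1/r}$. Then there is $C>0$ such that every solution of*
$$\dot\xi_1=-\varphi(\xi)+\omega,\qquad\dot\xi_r=\varepsilon_r\xi_{r-1}\ \ (r\ge2),\qquad|\omega|\le1, \tag{15}$$
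*satisfies $N_1(\xi(t))\le CN_1(\xi(0))$ and vanishes for $t\ge CN_1(\xi(0))$.*

**Proof.** For numbers $\delta_k\in(0,1)$ define
$$\Gamma_k=\{\xi:\ N_k>0,\ \ \xi_r\ge-\delta_kN_k^r\ \ \forall r\ge k\}.$$
By compactness of $\{N_1=1\}$, we can choose $\delta_1$ so that $\varphi\ge1+\delta_1$ on $\Gamma_1$. Set $\delta_{k+1}=\delta_k^2/4$ and assume
$$\varepsilon_{k+1}\le\varepsilon_k\delta_k^2/(6n). \tag{16}$$
Where $N_1>0$, (15) gives $\dot N_1\le C_0:=1+\sup|\varphi|$. Hence
$$N_1(\xi(t))\le N_1(\xi(0))+C_0t. \tag{17}$$

We prove by induction on $k$ that there is $C_k$, independent of the solution, such that for almost all $t\ge C_kN_1(\xi(0))$,
$$\pm\xi(t)\in\Gamma_k\ \Longrightarrow\ \pm\dot\xi_k(t)\le-\varepsilon_k\delta_kN_k^{k-1}. \tag{18}$$
For $k=1$ this holds with $C_1=0$.

Assume (18) for some $k<n$. Write $N=N_k$, $\delta=\delta_k$, and define
$$W(\xi)=\xi_k+\delta N^k-\frac2\delta\max_{r>k}\ \xi_r^-N^{k-r},$$
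with $W=0$ when $N=0$. This function is continuous, is locally Lipschitz where $N>0$, and satisfies $W\le2N^k$. On the open set $\{W>0\}$ three facts hold.

1. We have $\xi_k>-\delta N^k$ and $\xi_r^-<\delta N^r$ for $r>k$. Thus $\xi\in\Gamma_k$.
2. Since $\xi_k>-N^k$, the quantity $N$ is locally nondecreasing in $\xi_k$. So $W$ increases in $\xi_k$ with slope at least $1$.
3. For $r>k$ we have $|\dot\xi_r|\le\varepsilon_{k+1}N^{r-1}$. With $\xi_k$ frozen, this motion changes $N$ at rate at most $\varepsilon_{k+1}/(k+1)$, and each $\xi_r^-N^{k-r}$ at rate at most $n\varepsilon_{k+1}N^{k-1}$. It therefore changes $W$ at rate at most $3n\varepsilon_{k+1}N^{k-1}/\delta$.

Split an increment of $W$ into the part due to $\xi_k$ and the part due to the other coordinates. By (16) and (18), for almost all $t\ge C_kN_1(\xi(0))$ at which $W>0$,
$$\dot W\le-\tfrac12\varepsilon_k\delta N^{k-1}\le-\tfrac12\varepsilon_k\delta\,(W/2)^{1-1/k}.$$
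So $W^{1/k}$ decreases at least at a fixed rate while $W$ is positive. The same holds for $W(-\xi(t))$. In view of (17), there is $C_{k+1}$ such that $W(\pm\xi(t))\le0$ for all $t\ge C_{k+1}N_1(\xi(0))$.

If $\xi\in\Gamma_{k+1}$ at such a time, then $\xi_r^-\le\delta^2N^r/4$ for $r>k$. The inequality $W(\xi)\le0$ then gives
$$\xi_k\le-\delta N^k/2\le-\delta_{k+1}N_{k+1}^k .$$
The case $-\xi\in\Gamma_{k+1}$ is symmetric. Since $\dot\xi_{k+1}=\varepsilon_{k+1}\xi_k$, this proves (18) for $k+1$.

Finally, $\Gamma_n=\{\xi_n>0\}$. So (18) with $k=n$ says that $|\xi_n|^{1/n}$ decreases at rate at least $\varepsilon_n\delta_n/n$ while it is positive. By (17), $\xi_n$ vanishes identically after a time proportional to $N_1(\xi(0))$. By (15), so do $\xi_{n-1},\dots,\xi_1$. The bound on $N_1$ follows from (17). ∎

**Theorem 5.2.** *Let $D=B$. For every $n$ there is an upgrade that rejects the disturbance and satisfies*
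$$\bar u^2<\frac{\ln n}{2\pi}+2 .$$

**Proof.** The functions $h_r(\tau)=\sqrt{2r}\,e^{-r\tau}$, $r=1,\dots,n$, have in $L^2(0,\infty)$ the Gram matrix
$$H_{rs}=\frac{2\sqrt{rs}}{r+s}.$$
The matrix $HG+GH=(2\sqrt{rs})_{r,s}$ is positive semidefinite. Hence, for $\gamma>0$, the matrix $P_0=(H+\gamma I)/(1+\gamma)$ satisfies (2) and has unit diagonal.

Define
$$\sqrt{2\pi}\,f(\tau)=\begin{cases}3.2\sqrt n,&0<\tau\le1/n,\\ \tau^{-1/2},&1/n<\tau\le1,\\ 2e^{1-\tau},&\tau>1.\end{cases}$$
Then $2\pi\|f\|_{L^2}^2=\ln n+12.24$. For $1\le r\le n$,
$$\int_0^{1/n}3.2\sqrt n\,e^{-r\tau}d\tau\ge\frac{3.2(1-e^{-1})}{\sqrt n}>\frac2{\sqrt n}\ge\int_0^{1/n}\frac{e^{-r\tau}}{\sqrt\tau}\,d\tau,$$
$$\int_1^\infty2e^{1-\tau}e^{-r\tau}d\tau=\frac{2e^{-r}}{r+1}\ge\frac{e^{-r}}r\ge\int_1^\infty\frac{e^{-r\tau}}{\sqrt\tau}\,d\tau .$$
Consequently,
$$c_r:=\int_0^\infty fh_r\,d\tau>\sqrt{\frac r\pi}\int_0^\infty\frac{e^{-r\tau}}{\sqrt\tau}\,d\tau=1. \tag{19}$$
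The vector $c=(c_r)$ satisfies $|c^\top\xi|\le\|f\|_{L^2}\|\xi\|_H\le\sqrt{1+\gamma}\,\|f\|_{L^2}\|\xi\|_{P_0}$. Since $12.24<4\pi$, for small $\gamma$ we have
$$c^\top P_0^{-1}c<\frac{\ln n}{2\pi}+2 .$$

Let $\varphi(\xi)=c^\top\hat\xi$, where $\hat\xi=\mathbf d(-\ln\|\xi\|_{\mathbf d,P_0})\xi$. If $\xi\ne0$ has nonnegative coordinates, so has $\hat\xi$. The triangle inequality and (19) then give
$$1=\|\hat\xi\|_{P_0}\le\sum_r\hat\xi_r<\varphi(\xi).$$
Thus Lemma 5.1 applies. With its numbers $\varepsilon_r$, put
$$E=\operatorname{diag}\{\varepsilon_1\cdots\varepsilon_r\}_{r=1}^n,\qquad K=-c^\top E,\qquad P=EP_0E .$$
The matrix $E$ commutes with $G$. Therefore (2) holds, $\bar u^2=c^\top P_0^{-1}c$, and $u(x)=-\varphi(Ex)$. The variable $\xi=Ex$ obeys (15). By homogeneity, $N_1(Ex)/\|x\|_{\mathbf d,P}$ lies between two positive constants, so the disturbance is rejected.

It remains to make $F$ Hurwitz. With $a_0=c_0=1$,
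$$\frac{a_{r-1}a_{r+1}}{a_r^2}=\frac{\varepsilon_{r+1}}{\varepsilon_r}\cdot\frac{c_{r-1}c_{r+1}}{c_r^2},\qquad 1\le r<n .$$
Choose the ratios $\varepsilon_{r+1}/\varepsilon_r$ so small that these numbers are also below $1/4$. By Lemma A.2, all zeros of $\Phi$ are then negative. ∎

Theorems 5.1 and 5.2 together give the sharp leading constant.

**Corollary 5.1.** *As $n\to\infty$,*
$$U_n^2=\frac{\ln n}{2\pi}+O(\ln\ln n).$$

So the bound $\sqrt n$ can be divided by $(1+o(1))\sqrt{2\pi n/\ln n}$ by changing only the stabilizing gain and the ellipsoid in (3), and by no more. For $n\ge100$, Theorem 4.1 shows that the ellipsoid of Theorem 5.2 is not invariant even without disturbance.

The remaining logarithm is due to the form (3). Indeed, Lemma 5.1 also applies to $\varphi$ saturated at any level above $1$.

## VI. Precision under an unmatched disturbance

Let $D=[e_2\ \ e_3]$. This matrix satisfies conditions (32), (33) and (37) of [1] at the degree $-1$, with the disturbance dilation generated by $\operatorname{diag}\{1,2\}$. Here the cost of invariance appears in the steady-state error.

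**Theorem 6.1.** *Let $n\ge4$ and $D=[e_2\ \ e_3]$.*

1. *For every Lyapunov upgrade with $\bar u\le1$, some constant admissible disturbance produces an equilibrium with $x_n\ge(n^{5/4}/4000)^n$.*
2. *There is a causal controller, depending on the state history, with $|u|\le1$ and $\limsup_{t\to\infty}\max_r|x_r(t)|\le(44n)^n$ for all initial states and all admissible disturbances.*

**Proof.** 1) Choose $z_0>0$ with $\Phi(z_0)=2$, and let $b=\|y(z_0)\|_P$. By (8), $b\ge1/2$. By (7), $\rho(z_0)\le2\ln2$, so Lemma 4.1 gives $\|x_*\|_P\ge b\sqrt n/5$.

The factorization used in Lemma 3.2 and the inequality $\ln(1+t)\le t$ show that $\ln2\le a_1z_0+a_2z_0^2$. Fix $j\in\{1,2\}$ with $a_jz_0^j\ge1/3$.

Since $Z\succ0$, we have $(n+j)|P_{jn}|\le2\sqrt{jnP_{jj}P_{nn}}$. Thus the sine of the $P$-angle between $e_j$ and $e_n$ is at least $(n-j)/(n+j)\ge1/3$, and
$$\Delta:=\|x_*-e_j/a_j\|_P\ge\|x_*\|_P/3\ge b\sqrt n/15 .$$
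Let $V=(a_j\Delta)^{1/j}$ and
$$x=\mathbf d(\ln V)\frac{x_*-e_j/a_j}\Delta=-e_j+qe_n,\qquad q=\frac{a_j^{n/j}\Delta^{n/j-1}}{a_n}.$$
Then $u(x)=0$ and $Ax=-e_{j+1}$. So $x$ is an equilibrium when $\omega$ is the $j$-th unit vector.

It remains to bound $a_n$. Let $\operatorname{Re}\zeta\ge1/2$, so that $|\zeta-1|\le|\zeta|$. The resolvent identity and (9) give
$$\|y(z_0\zeta)\|_P\le b\Big(1+\frac{|\zeta-1|\,|\zeta|}{\operatorname{Re}\zeta}\Big)\le b(1+2|\zeta|^2).$$
By (8), $1/|\Phi(z_0\zeta)|\le1+b(1+2|\zeta|^2)\le14b|\zeta|^2$. Hence $\ln|14b\zeta^2\Phi(z_0\zeta)|$ is a nonnegative harmonic function on $\operatorname{Re}\zeta>1/2$. Its value at $\zeta=1$ is $\ell=\ln(28b)$. By Harnack's inequality for a half-plane, its value at a real $\zeta\ge1$ is at most $(2\zeta-1)\ell$. Therefore
$$a_nz_0^n\zeta^n\le\Phi(z_0\zeta)\le e^{2\ell\zeta},\qquad\zeta\ge1 .$$
If $\ell\le n$, the choice $\zeta=n/\ell$ gives $a_nz_0^n\le(e^2\ell/n)^n$. If $\ell>n$, the same bound follows from $a_nz_0^n\le1$.

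Now use $2b\ge1$, $\ell\le4(2b)^{1/4}$ and $n/2-1\ge n/4$. We obtain
$$q\ge90^{-n}(2b\sqrt n)^{n/2-1}\Big(\frac n{e^2\ell}\Big)^n\ge\frac{n^{5n/4-1/2}}{(360e^2)^n}\ge\Big(\frac{n^{5/4}}{4000}\Big)^n .$$

2) Let $T=8n^2$. Consider the convex set of vectors $\int_0^Te^{-A\theta}Bk(\theta)\,d\theta$ with $\|k\|_{L^1}\le1/3$. Its support function at $c\ne0$ is $\frac13\max_{[0,T]}|p|$, where $p(\theta)=c^\top e^{-A\theta}B$ is a nonzero polynomial of degree below $n$. By Markov's inequality (Lemma A.3),
$$|c^\top e_{j+1}|=|p^{(j)}(0)|\le\tfrac14\max_{[0,T]}|p|,\qquad j=1,2.$$
By separation, $-e_{j+1}$ belongs to this set. Let $k_j$ be a corresponding kernel, extended by zero beyond $T$.

The past disturbance is known from $\omega_j=\dot x_{j+1}-x_j$. Apply
$$u(t)=u_0(t)+\sum_{j=1}^2\int_0^tk_j(\theta)\omega_j(t-\theta)\,d\theta,$$
where $u_0$, with $|u_0|\le1/3$, steers $x(0)$ to the origin in finite time in the undisturbed system and then vanishes. Such an input is obtained by scaling a closed-loop solution from Proposition 4.1. Clearly $|u|\le1$.

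The impulse response from $\omega_j$ to $x$ is
$$e^{A\tau}e_{j+1}+\int_0^\tau e^{A(\tau-\theta)}Bk_j(\theta)\,d\theta .$$
It vanishes for $\tau\ge T$, and on $[0,T]$ its entries are at most $\frac43T^{n-1}/(n-1)!$ in modulus. Thus, for large $t$,
$$|x_r(t)|\le\frac{8T^n}{3(n-1)!}\le\frac83\,n\,(8en)^n\le(44n)^n.\qquad∎$$

Part 1 covers every feasible point of the bounded design of [1] for this plant and a unit control bound, whatever objective is minimized. The ratio of the two bounds is $n^{n/4-o(n)}$. This comparison is asymptotic: the constants are crude, and the exponent $1/4$ is not claimed to be sharp.

## VII. Numerical example

The construction of Section V improves on the LMI already at low orders. Its proof shows that $U_n\le\|f\|_{L^2}$ whenever $\int fh_r\ge1$ for all $r$, since $f$ can be enlarged by an arbitrarily small amount. Take
$$f=\frac{h_1+h_n}{1+H_{1n}},\qquad\|f\|_{L^2}^2=\frac2{1+H_{1n}}.$$
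The required inequalities become $H_{1r}+H_{rn}\ge1+H_{1n}$, and they can be checked directly for the orders below. For $n=4$, for instance, the four integrals are $1,\ 1.047\ldots,\ 1.030\ldots,\ 1$, and $\|f\|_{L^2}^2=10/9$.

| $n$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| Least bound certified by (5), $D=B$ | 1.41 | 1.73 | 2.00 | 3.16 |
| Upper bound on $U_n$ | 1.02 | 1.04 | 1.06 | 1.13 |

These values concern actuator authority only. The separation (16) is conservative and may lead to very slow transients.

## VIII. Conclusion

For a single-input integrator chain with a matched unit disturbance, the bounded homogeneous design of [1] needs the control bound $\sqrt n$. Among upgrades whose ellipsoid is invariant without disturbance, this is optimal within a factor $6$. Among all upgrades of stabilizing linear gains, the infimum is asymptotic to $\sqrt{(\ln n)/(2\pi)}$. For the unmatched disturbance of Section VI, invariance of the ellipsoid entails a superexponential loss of precision relative to a controller with memory. Multi-input plants, gains for which $A+BK$ is not Hurwitz, and the exact constant in $U_n^L$ are not treated here.

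## Appendix

**Lemma A.1** (Szegő; [17, Theorem 16.1]). *Let $\sum_r\binom nr\alpha_rz^r$ and $\sum_r\binom nr\beta_rz^r$ have degree $n$, and let all zeros of the first lie in a closed disc. Then every zero of $\sum_r\binom nr\alpha_r\beta_rz^r$ has the form $-\zeta w$, where $w$ is in the disc and $\zeta$ is a zero of the second polynomial.*

**Lemma A.2** ([18]). *If $a_0,\dots,a_n>0$ and $a_r^2>4a_{r-1}a_{r+1}$ for $0<r<n$, then all zeros of $\sum_ra_rz^r$ are real, and hence negative.*

**Lemma A.3** (Hilbert [19]; Markov [20]). *For real $f\in L^2(0,\infty)$,*
$$\int_0^\infty\!\!\int_0^\infty\frac{f(\tau)f(\tau')}{\tau+\tau'}\,d\tau\,d\tau'\le\pi\|f\|_{L^2}^2 .$$
*For a real polynomial $p$ of degree at most $n$, $\max_{[0,T]}|p'|\le(2n^2/T)\max_{[0,T]}|p|$.*
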